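\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{A Short Proof of the Four-Bit Converse for Comparing Two
Independent Uniform Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes observe independent random variables $X_1$ and $X_2$, each
uniform on the unit interval, and must both learn, with zero probability
of error, which is smaller. Vaishampayan showed that the minimum
single-shot sum rate, with no limit on the number of rounds, is four
bits. We give a short, self-contained proof. An elementary inequality
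bounds the area of each cell created by a protocol in terms of the mean
of $\log|X_1-X_2|$ on that cell. Averaging this inequality over the
cells gives the sharp lower bound.
\end{abstract}

\section{Introduction}
When the arguments of a function are held by different parties, its
\emph{communication complexity} measures how much they must tell each
other in order to evaluate it~\cite{Yao,KN}. In the single-shot setting
the function is evaluated once, so the cost cannot be spread over a
block of observations.

The function considered here comes from a distributed search for the
nearest point of a lattice in $\mathbb{R}^2$~\cite{VB}. The last stage
of that search decides on which side of a diagonal of a rectangle a
uniformly distributed point lies. After rescaling, Node-1 holds $X_1$,
Node-2 holds $X_2$, the pair $\bX=(X_1,X_2)$ is uniform on $(0,1)^2$,
and both nodes must evaluate
\[
f(\bX)=\begin{cases}1,& X_1\ge X_2,\\ 0,& X_1<X_2,\end{cases}
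\]
with zero probability of error. Following~\cite{V}, we call this problem
$\Pi_{\min}(2)$. The main theorem of~\cite{V} states that its minimum
average cost is four bits.

We reprove that theorem by showing directly that the sum rate of every
zero-error protocol satisfies
\[
R_{sum}\ \ge\ 2\,\E\log\frac{X_1+X_2}{|X_1-X_2|}\ =\ 4 .
\]
The argument looks at one cell of the protocol at a time, and needs no
information about how the cells fit together. Logarithms are to base
two, and $|A|$ is the Lebesgue measure of a set $A$.

Sec.~\ref{sec:previous} discusses earlier work and
Sec.~\ref{sec:exchange} recalls the protocol that attains four bits.
Sec.~\ref{sec:entropy} specifies the model and identifies the sum rate
with an entropy. The converse is proved in Sec.~\ref{sec:converse}, and
Sec.~\ref{sec:summary} concludes.

\section{Previous Work}
\label{sec:previous}
The four-bit protocol is due to Vaishampayan and Bollauf~\cite{VB}. The
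only earlier converse we know of is Vaishampayan's~\cite[Thm.~5]{V}. It
first equates the sum rate with the entropy of a rectangular partition,
a step that we keep and reprove as Lemma~\ref{lem:partition}. It then
takes a partition of minimum entropy, positions its largest rectangle by
a majorization argument, derives a recursion from self-similarity, and
minimizes the resulting function of one variable with reference to a
plot. Here Lemma~\ref{lem:cell} and one elementary integral replace
these steps. In particular, we need not assume that a minimizing
partition exists or that the sides of the cells are intervals.

That protocols produce product sets, and that lower bounds follow from
limiting the size of these sets, is classical~\cite{Yao,KN};
see~\cite[Sec.~3.1]{W} for a recent account of the entropy version.
Using only the largest possible area of a cell, which is $1/4$, that
method gives two bits for $\Pi_{\min}(2)$. The closest precedent we know
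for our logarithmic weight is the \emph{erosion entropy} of Li and
El~Gamal~\cite{LE}. This is the mean negative logarithm of the side of
the largest cube that fits in a set at a random point, and they use it
to estimate the entropy of dyadic decompositions. Our proof does not
rely on any result of the works cited.

\section{The Bit-Exchange Protocol}
\label{sec:exchange}
In round $n$ of the protocol of~\cite{VB}, each node sends the $n$th
binary digit of its observation. The first round in which the two digits
differ reveals $f(\bX)$ and ends the exchange. The digits are
independent fair bits, so each round costs two bits and is the last with
probability $1/2$. The mean number of rounds is therefore two, and the
cost is four bits.

\section{From a Protocol to the Entropy of a Partition}
\label{sec:entropy}
We use the model of~\cite{V}. The nodes alternately send messages
$U_1,U_2,\ldots$ from countable alphabets, with Node-1 speaking first.
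Message $U_i$ is a measurable function of the sender's observation and
of $U^{i-1}=(U_1,\ldots,U_{i-1})$. (Randomized messages are covered in
Remark~\ref{rem:random}.) With probability one, the exchange ends after
finitely many steps, both nodes know that it has ended, and each obtains
$f(\bX)$ from its own observation and the messages. We call this a
\emph{zero-error protocol}.

For convenience, let the nodes send blanks once the exchange has ended.
Outside a null set, the transcript $M=(U_1,U_2,\ldots)$ takes countably
many values. The cost is the sum rate
\begin{equation}
\begin{split}
R_{sum}={}&\sum_{i\text{ odd}}H(U_i\mid U^{i-1},X_2)\\
&+\sum_{i\text{ even}}H(U_i\mid U^{i-1},X_1),
\end{split}
\label{eq:rate}
\end{equation}
to which the blanks contribute nothing.

\begin{definition}
A \emph{zero-error cell} is a product $A\times B$ of subsets of $(0,1)$
of positive measure, where $A$ and $B$ lie on opposite sides of some
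point $t$. A \emph{zero-error partition} is a countable partition of
$(0,1)^2$, up to null sets, into such cells. Its entropy is
$H(p)=-\sum_j p_j\log p_j$, where $p_j$ is the area of the $j$th cell.
\end{definition}

\begin{lemma}
\label{lem:partition}
The transcripts of a zero-error protocol define a zero-error partition,
and $R_{sum}=H(p)$.
\end{lemma}
\begin{proof}
Prescribing the value of $U^{i-1}$, or of $M$, imposes conditions that
each involve only $X_1$ or only $X_2$. It therefore confines $\bX$ to a
product set, on which $X_1$ and $X_2$ remain independent. Hence, given
$U^{i-1}$, the message $U_i$ is independent of the receiver's
observation, and the $i$th term of \eqref{eq:rate} equals
$H(U_i\mid U^{i-1})$. The chain rule and monotone convergence give
$R_{sum}=\lim_n H(U^n)=H(M)$.

Let $A\times B$ be the product set of a transcript of positive
probability. On this set $f$ agrees almost everywhere both with a
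function of $X_1$ and with a function of $X_2$, so by independence it is
almost everywhere constant. If the constant is $1$, then
$\operatorname{ess\,sup}B\le\operatorname{ess\,inf}A$; if it is $0$, the
same holds with $A$ and $B$ exchanged. After null sets are discarded,
$A\times B$ is thus a zero-error cell. Its area is the probability of
the transcript, so $H(M)=H(p)$.
\end{proof}

\section{The Single-Shot Converse}
\label{sec:converse}
The cells of the bit-exchange protocol suggest the inequality to look
for.

\begin{example}
\label{ex:square}
Each of these cells is a square with one corner on the diagonal
$x_1=x_2$. On such a square, of side $s$, we have
$|X_1-X_2|=s(V_1+V_2)$ with $V_1,V_2$ independent and uniform on
$(0,1)$. The mean of $\log|X_1-X_2|$ on the cell is therefore half the
logarithm of its area, plus the constant $\E\log(V_1+V_2)$.
\end{example}

\subsection{Lower Bound for $\Pi_{\min}(2)$}
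No zero-error cell of the same area has a smaller mean.

\begin{lemma}
\label{lem:cell}
If $A\times B$ is a zero-error cell with $|A|=a$ and $|B|=b$, then
\begin{equation}
\begin{split}
&\E\bigl[\log|X_1-X_2|\bigm|\bX\in A\times B\bigr]\\
&\qquad\qquad\ge\ \tfrac12\log(ab)+\E\log(X_1+X_2),
\end{split}
\label{eq:cell}
\end{equation}
where the last expectation is over the whole unit square.
\end{lemma}
\begin{proof}
By symmetry, assume that $B\subseteq(0,t]$ and $A\subseteq[t,1)$.
Condition on $\bX\in A\times B$ and put
\[
V_1=\frac{|A\cap[t,X_1]|}{a},\qquad V_2=\frac{|B\cap[X_2,t]|}{b}.
\]
Here $V_1$ and $1-V_2$ are the continuous conditional distribution
functions of $X_1$ and $X_2$, evaluated at $X_1$ and $X_2$. So $V_1$ and
$V_2$ are independent and uniform on $(0,1)$. Since $X_1-t\ge aV_1$ and
$t-X_2\ge bV_2$,
\begin{equation}
|X_1-X_2|\ \ge\ aV_1+bV_2 .
\label{eq:gap}
\end{equation}
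Next,
\begin{align*}
&(aV_1+bV_2)(aV_2+bV_1)\\
&\qquad=ab(V_1+V_2)^2+(a-b)^2V_1V_2\ \ge\ ab(V_1+V_2)^2 .
\end{align*}
The two factors on the left have the same distribution, and all the
logarithms involved are integrable because $\log V_1$ is. Taking
logarithms and expectations gives
\[
2\,\E\log(aV_1+bV_2)\ \ge\ \log(ab)+2\,\E\log(V_1+V_2).
\]
Together with \eqref{eq:gap}, this proves \eqref{eq:cell}.
\end{proof}

\begin{theorem}
\label{thm:main}
Every zero-error partition has entropy at least four bits. Consequently,
for independent $X_1,X_2$ uniform on $(0,1)$, the minimum single-shot
sum rate of a zero-error protocol for $\Pi_{\min}(2)$, with no limit on
the number of rounds, is four bits.
\end{theorem}
\begin{proof}
We may assume that $H(p)$ is finite. Multiply \eqref{eq:cell} by the
area $ab$ and sum over the cells. As $\log|X_1-X_2|$ is integrable, the
result is
\[
\E\log|X_1-X_2|\ \ge\ -\tfrac12H(p)+\E\log(X_1+X_2),
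\]
that is,
\begin{equation}
H(p)\ \ge\ 2\,\E\log\frac{X_1+X_2}{|X_1-X_2|}.
\label{eq:bound}
\end{equation}
The ratio $Z=\min(X_1,X_2)/\max(X_1,X_2)$ is uniform on $(0,1)$, since
$\{Z\le z\}$ consists of two triangles of area $z/2$. The right side of
\eqref{eq:bound} is therefore
\begin{align*}
&2\int_0^1\log\frac{1+z}{1-z}\,dz\\
&\quad=2\Bigl[(1+z)\log(1+z)+(1-z)\log(1-z)\Bigr]_0^1=4 .
\end{align*}
By Lemma~\ref{lem:partition}, every zero-error protocol has
$R_{sum}\ge4$. The protocol of Sec.~\ref{sec:exchange} attains this
value.
\end{proof}

\begin{remark}
Even the integral can be avoided. By Example~\ref{ex:square}, every cell
of the bit-exchange protocol gives equality in \eqref{eq:cell}. The
right side of \eqref{eq:bound} must then equal the cost of that
protocol, which is four bits.
\end{remark}

\begin{remark}
\label{rem:random}
Randomization does not lower the sum rate. Let Node-$j$ also use private
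randomness $W_j$, with $W_1,W_2,X_1,X_2$ independent. As in
Lemma~\ref{lem:partition}, the pairs $(X_1,W_1)$ and $(X_2,W_2)$ remain
independent given $U^{i-1}$, so again $R_{sum}=H(M)$. Almost every value
of $(W_1,W_2)$ fixes a deterministic zero-error protocol, and hence
$H(M)\ge H(M\mid W_1,W_2)\ge4$. Shared randomness that is independent of
$\bX$ is handled by conditioning on it first.
\end{remark}

\section{Summary and Conclusions}
\label{sec:summary}
We have reproved Vaishampayan's theorem that the single-shot, zero-error
comparison of two independent uniform variables on the unit interval
costs four bits. Among zero-error cells of a given area, a square with a
corner on the diagonal minimizes the mean logarithmic distance to the
diagonal. The mean of this quantity over the unit square does not depend
on the protocol, and the lower bound follows by averaging. The
bit-exchange protocol is optimal because all of its cells are such
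squares.

\end{document}
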